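# Optimal relaxed controls of analytic problems: regularity outside a countable set for almost every forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed Bolza problems with free endpoint, real analytic data and a compact subanalytic control set are considered. A polynomial forcing is added to the state equation, and a term linear in the state, with polynomial coefficients, is added to the running cost. The degree bound is any integer that is at least three times the state dimension $n$. It is proved that, for almost every such perturbation, every locally optimal trajectory and its adjoint are analytic outside a closed countable set of times. The trajectory is generated, at the same cost, by a Young measure with at most $n+1$ atoms whose positions and weights are analytic outside a set of the same kind. No convexity, control-affine structure, bracket condition or bound on the order of singular arcs is assumed. Examples show that "countable" cannot be replaced by "finite", and that smooth data do not suffice.

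**Mathematics Subject Classification.** 49N60, 49K15, 49J15, 32B20.

**Keywords and phrases:** Young measure, optimal relaxed controls, Pontryagin maximum principle, singular arcs, Fuller phenomenon, subanalytic sets.

## 1. Introduction

The measures of Young [20] provide solutions to nonconvex optimal control problems, and the Pontryagin maximum principle (PMP) gives equations that these solutions satisfy [19]. However, both theories deliver a family of probability measures that is merely measurable in time. Computations suggest much more structure. Annunziato and Borzì [2] approximate optimal Young measures by densities on a time–control grid, and examples of the type they treat have solutions made of a few atoms moving along smooth arcs. The purpose of this work is to determine to what extent this picture is correct for a general nonlinear model.

The question is an old one. Sussmann [17] showed that any measurable control can be time-optimal for a smooth system. For analytic systems affine in a scalar control, he obtained analyticity on an open dense set of times, whose complement may have positive measure. On the other hand, Fuller's example [9, 21] has infinitely many switchings, and Kupka [14] proved that such extremals survive perturbation. Thus a countable singular set is the natural target; see also [1].

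Results of this strength have been obtained by making the vector fields generic. Boarotto and Sigalotti [5] treat time-optimal extremals of generic single-input affine systems. Boarotto, Chitour and Sigalotti [4] treat controls in a ball of even dimension, and generic singular trajectories are analysed in [6]. However, a generic choice of vector fields removes the identities between Lie brackets that linear, mechanical and separately actuated models possess. These identities are responsible for singular arcs of high order, and for singular arcs in several directions at once.

We keep the model and its control mechanism, and we add only $2n$ polynomials in time to the state and adjoint equations. For analytic data, a compact subanalytic control set and a free endpoint, we prove that almost every such perturbation makes all locally optimal trajectories analytic outside a closed countable set. Singular arcs of any order and dimension may remain present. A finite-dimensional model for this kind of statement is [8]. Our theorem does not contain those of [4, 5], which concern all extremals of autonomous systems and also bound the order of accumulation.

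The proof has two main steps. First, near almost all times, the PMP system restricted to a stratum of the maximised Hamiltonian is exactly linear-quadratic in suitable canonical coordinates. This reduction builds on Goh's transformation [10] and on the constraint algorithm of mechanics [11]; the Hamiltonian nature of single-input singular flows is studied in [15]. Second, an identity of Pohozaev type [16], combined with optimality, shows that a trajectory cannot leave a singular regime and return to it in a short time.

In the next section, the problem is formulated. In Section 3, we discuss the maximum principle and state the main theorem. Section 4 is devoted to the linear-quadratic reduction, and Section 5 shows that almost every perturbation avoids the set where the reduction fails. In Section 6, the theorem is proved. In Section 7, we discuss its sharpness and obtain an existence result for ordinary controls. A section of conclusion follows.

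## 2. Optimal relaxed controls and their perturbation

We denote time by $x$ and the state by $y\in\mathbb R^n$.

**Assumption 2.1.** The control set $K\subset\mathbb R^m$ is nonempty, compact and subanalytic. The dynamics $f(x,y,v)\in\mathbb R^n$ and the running cost $\ell(x,y,v)\in\mathbb R$ are real analytic near $\mathbb R\times\mathbb R^n\times K$.

Finite sets, boxes, balls and spheres are admissible. Nonsmooth control costs are also covered. If $\ell_0(v)$ is bounded and lower semicontinuous with subanalytic graph, then the cost $\ell+\ell_0$ is treated by taking the control set $\{(v,\lambda):v\in K,\ \ell_0(v)\le\lambda\le\sup\ell_0\}$ and the cost $\ell+\lambda$. This includes $L^1$ and $L^0$ costs.

A relaxed control is a measurable family $\nu=(\nu_x)$ of probability measures on $K$. Given polynomial maps $c,d:\mathbb R\to\mathbb R^n$, we consider

$$
\begin{aligned}
&\min J(y,\nu):=\int_a^b\Big(\int_K\ell(x,y(x),v)\,d\nu_x(v)+c(x)\cdot y(x)\Big)dx+\varphi(y(b))\\
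&\text{s.t.}\quad y'(x)=\int_K f(x,y(x),v)\,d\nu_x(v)+d(x),\qquad y(a)=y_a .
\end{aligned}\tag{2.1}
$$

We write $e=(d,c)$, and $\mathcal P_N$ denotes the space of polynomial maps $\mathbb R\to\mathbb R^{2n}$ of degree at most $N$, with Lebesgue measure.

A pair $(y,\nu)$ is *locally optimal* if it minimises $J$ among the controls $\mu$ for which $\int_a^b\|\mu_x-\nu_x\|_{TV}\,dx$ is sufficiently small. Of the terminal cost $\varphi$ we only require differentiability at the point $y(b)$.

We use the following properties of bounded subanalytic sets [7]. They are stable under Boolean operations, closure and projection, and their boundaries have empty interior. They admit subanalytic selections and finite analytic cell decompositions. In particular, a bounded subanalytic function on a compact interval is analytic outside a finite set.

We call a subset of $\mathbb R^D$ *small* if it is covered by countably many bounded subanalytic sets with empty interior. Almost all slices of a small set are small. By cell decomposition, a small set is covered by countably many graphs

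$$
t_i=\psi(t_1,\dots,t_{i-1}),\tag{2.2}
$$

where $\psi$ is analytic on an open set, and is a constant if $i=1$.

## 3. The maximum principle and the maximised Hamiltonian

Let $z=(y,p)$. We write $X_F=(F_p,-F_y)$ for the Hamiltonian field of a function $F$, and $\{F,G\}=F_y\cdot G_p-F_p\cdot G_y$. For a vector function $s$, we set $w\cdot X_s=\sum_iw_iX_{s_i}$. The Hamilton–Pontryagin function and its maximum are

$$
H(x,z,v)=p\cdot f(x,y,v)-\ell(x,y,v),\qquad h(x,z)=\max_{v\in K}H(x,z,v).
$$

Let $M(x,z)$ be the set of maximisers, and let

$$
\mathcal V(x,z)=\operatorname{conv}\{X_H(x,z,v):v\in M(x,z)\}.
$$

A superscript $e$ on a Hamiltonian means that $p\cdot d(x)-c(x)\cdot y$ has been added to it.

By the PMP [19], a locally optimal pair has a Lipschitz adjoint $p$, with $p(b)=-\nabla\varphi(y(b))$, such that for almost all $x$

$$
z'(x)=e(x)+\int_KX_H(x,z(x),v)\,d\nu_x(v),\qquad \operatorname{supp}\nu_x\subset M(x,z(x)).\tag{3.1}
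$$

Our main result is the following.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $N\ge3n$. There is a null set in $\mathcal P_N$, depending only on $f,\ell,K,N$, with the following property. Let $e$ lie outside this set, and let $(y,\nu)$ be locally optimal for (2.1), with arbitrary $a,b,y_a$ and with $\varphi$ differentiable at $y(b)$. Then there is a closed countable set $\Sigma\subset[a,b]$ such that:*

1. *The functions $y$ and $p$ are real analytic on $[a,b]\setminus\Sigma$.*
2. *The state $y$ is generated, at the same cost, by a relaxed control $\sum_{i=0}^n\lambda_i(x)\delta_{v_i(x)}$ whose weights and atoms are real analytic on $[a,b]\setminus\Sigma$.*
3. *Near each time outside $\Sigma$, the curve $(x,z(x))$ lies in an analytic manifold $Z=\{s_1=\dots=s_r=0\}$, with $r\ge0$ and $\operatorname{rank}\partial_zs=r$. At every point of $Z$, the set $\mathcal V$ has dimension $r$ and all brackets $\{s_i,s_j\}$ vanish.*

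The third statement says that the Goh conditions hold identically on the manifold that carries an arc, and not only along the trajectory.

In preparation for the proof, notice that $h$ is locally Lipschitz and has a closed subanalytic graph. By Verdier's theorem [18], this graph has a locally finite partition into analytic manifolds with the following property. Near a point of a stratum $\Gamma$, for $\hat q\in\Gamma$ and $q$ in any stratum $\Gamma'$, every unit vector of $T_{\hat q}\Gamma$ lies within $C|q-\hat q|$ of $T_q\Gamma'$. For the use of this property in nonsmooth optimisation, see [3].

Since $h$ is locally Lipschitz, the strata project onto analytic submanifolds of $\mathbb R^{1+2n}$ on which $h$ is analytic. We call these strata as well. The function $x$ has countably many critical values on them. Away from these times, the strata are covered by countably many *charts*. In a chart, a stratum is given by

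$$
Z=\{s(x,z)=0\},\qquad s\in\mathbb R^r,\qquad \operatorname{rank}\partial_zs=r.
$$

It is parametrised by $(x,t)$, where $t$ consists of $2n-r$ components of $z$, and $h|_Z$ has an analytic extension $h_Z$.

If $v\in M(q)$, then $H(\cdot,v)$ touches $h$ from below at $q=(x,z)$. Hence their differentials agree on the tangent space of the stratum through $q$. This fact has two consequences. First,

$$
\mathcal V\subset X_{h_Z}+\operatorname{span}\{X_{s_1},\dots,X_{s_r}\}\quad\text{on }Z.\tag{3.2}
$$

Second, Verdier's property gives, near any point of $Z$,

$$
\big|\big(dH(q,v)-dh_Z(\hat q)\big)\tau\big|\le C|q-\hat q|\,|\tau|,\qquad \hat q\in Z,\ \tau\in T_{\hat q}Z,\ v\in M(q).\tag{3.3}
$$

## 4. Reduction to a linear-quadratic model

We begin with the models. A *block* is a symplectic vector space with a quadratic form $Q$ and a linear map $L$, defined recursively as follows. In each conjugate pair, the momentum is written second.

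- Order $1$: $\eta\in\mathbb R^2$, $Q=0$ and $L\eta=\eta$.
- Order $2$: $\eta=(\xi,P)\in\mathbb R^2$, $Q=\pm\xi^2/2$ and $L\eta=P$.
- Order $k+2$: given a block $(\hat\eta,\hat Q,\hat L)$ of order $k$, add conjugate variables $(\omega,P)$, each of the dimension of $\hat L\hat\eta$. Set $Q=\hat Q+\omega\cdot\hat L\hat\eta$ and $L\eta=P$.

With a block we associate the control system

$$
\eta'=X_Q+w\cdot X_L,\qquad \sigma=L\eta.\tag{4.1}
$$

In the recursive step we have $\omega'=w$ and $P'=-\hat L\hat\eta$, while $\hat\eta$ is driven by the control $\omega$. By induction, $\sigma,\sigma',\dots,\sigma^{(k-1)}$ are linear functions of $\eta$ alone, they are coordinates on the block, and

$$
\sigma^{(k)}=Bw.\tag{4.2}
$$

Here $B=\pm1$ if $k$ is even, and $B$ is a rotation of the plane by $\pm\pi/2$ if $k$ is odd. We call the block *convex* if $k=2j$ and $B=(-1)^{j-1}$.

**Lemma 4.1.** *Consider a block of order $k$, with derivatives taken along (4.1).*

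*(a) There is a quadratic form $W$ with $W'=2Q-(k-1)\,w\cdot\sigma$.*

*(b) If the block is convex, there is a quadratic form $W_1$ with $W_1'\ge w\cdot\sigma$.*

*(c) If it is not convex, there is a smooth $\psi$, compactly supported in $(0,1)$, with $\int\psi\cdot B^{-1}\psi^{(k)}>0$.*

*Proof.* For (a), take $W=0$ in order $1$ and $W=-P\xi$ in order $2$. In the step from $k$ to $k+2$, take $W=\hat W-(k+1)P\cdot\omega$.

For (b), take $W_1=B\sum_{i=0}^{j-1}(-1)^i\sigma^{(i)}\sigma^{(2j-1-i)}$. Then $W_1'=w\sigma+(\sigma^{(j)})^2$.

For (c), any $\psi\ne0$ works if $k$ is even. If $k$ is odd, take $\psi=(\psi_1,\pm\psi_1^{(k)})$ with $\psi_1\neq0$ and the suitable sign. The integral is then $2\int(\psi_1^{(k)})^2$. □

Next, recall that a local time-dependent canonical change of coordinates replaces each Hamiltonian $F$ by $F+R$, where

$$
p\cdot dy-F\,dx=\alpha-(F+R)\,dx+d\Phi.\tag{4.3}
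$$

Here $\alpha=\frac12\sum(P\,dU-U\,dP)$, summed over the new conjugate pairs $(U,P)$. The functions $R$ and $\Phi$ do not depend on $F$.

**Definition 4.2.** A point of $Z$ is *reducible for $e$* if, near this point, there are analytic time-dependent canonical coordinates $(\gamma,\eta)$ such that

$$
Z=\{L\eta=0\},\qquad h_Z^e+R=Q(\eta)\quad\text{on }Z.\tag{4.4}
$$

Here $\gamma$ ranges in a symplectic vector space, and $(\eta,Q,L)$ is a possibly empty direct sum of blocks.

Fix a chart. Any curve $g(x)=(t(x),w(x))\in\mathbb R^{2n}$ defines a curve $z(x)$ in $Z$ and a forcing

$$
e=z'-X_{h_Z}-w\cdot X_s.\tag{4.5}
$$

Let $\mathcal J$ be the space of jets $(x,g,g',\dots,g^{(n)})$. By differentiation of (4.5), a point of $\mathcal J$ determines a *forcing jet* $(x,e,e',\dots,e^{(n-1)})$.

**Proposition 4.3.** *There are a small set $E_1\subset\mathcal J$ and a small set $E_2$ of forcing jets with the following property. Let a point of $\mathcal J\setminus E_1$ have its forcing jet outside $E_2$. Then the corresponding point of $Z$ is reducible for every analytic $e$ with this forcing jet.*

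*Proof.* **Step 1: constrained systems.** A *system of level $j$* consists of analytic functions $s(x,\zeta,\theta)\in\mathbb R^r$ and $F(x,\zeta,\theta)\in\mathbb R$. Here $\zeta$ ranges in an open subset of a symplectic vector space, and $\theta=(\beta,\beta',\dots,\beta^{(j)})$ with $\beta\in\mathbb R^{2n}$. We require that both $\partial_\zeta s$ and $\partial_{\beta^{(j)}}s$ have rank $r$. A *solution* is an analytic germ $(\zeta(x),w(x),\beta(x))$ such that

$$
\zeta'=X_F+w\cdot X_s,\qquad s=0.
$$

We write $\theta^+=(\theta,\beta^{(j+1)})$.

With $\beta'=e$ and $\zeta=z-\beta$, equation (4.5) becomes the system of level $0$ defined by $s(x,\zeta+\beta)$ and $h_Z(x,\zeta+\beta)$. Let $\tilde{\mathcal J}=\mathcal J\times\mathbb R^{2n}$, where the last factor records the value of $\beta$. Every point of $\tilde{\mathcal J}$ comes from a solution, since $g$ can be chosen freely.

**Step 2: one reduction.** Let $r>0$. We work near a point of a solution, and we first assume:

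(R1) The matrix $\{s,s\}$ has constant rank on $\mathcal Z=\{s=0\}$.

We apply the Darboux theorem for submanifolds on which the symplectic form has constant rank [13, Sect. 21.2], in its analytic version with parameters $(x,\theta)$. It gives canonical coordinates consisting of three symplectic groups $\chi$, $(U,P)$ and $\hat\zeta$, in which $\mathcal Z=\{\chi=0,\ P=0\}$. The transformed Hamiltonian depends on $\theta^+$. Let $G(x,U,\hat\zeta,\theta^+)$ be its restriction to $\chi=P=0$.

The equations for $\chi'$ and $U'$ only determine $w$. Hence solutions correspond to germs $(U,\hat\zeta,\beta)$ with

$$
G_U=0,\qquad\hat\zeta'=X_G,\tag{4.6}
$$

where the field is taken in $\hat\zeta$.

The function $-G_U$ is the derivative of $P(x,\zeta,\theta)$ along the dynamics. Therefore its coefficient of $\beta^{(j+1)}$ is $\partial_{\beta^{(j)}}P$. This matrix is onto, since $(\chi,P)$ equals an invertible matrix times $s$. Thus $\mathcal C=\{G_U=0\}$ is a manifold. Next, we assume:

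(R2) The matrices $\partial_{(U,\hat\zeta)}G_U$ and $G_{UU}$ have constant rank on $\mathcal C$.

If the first matrix is not onto, then the projection of $\mathcal C$ to the variables $(x,\theta^+)$ is nowhere a submersion, and its image is small. We call this the *degenerate case*, and we stop.

Otherwise, the Morse lemma with parameters $(x,\hat\zeta,\theta^+)$ replaces $U$ by coordinates $(u,\xi)$, centred at the given point, such that

$$
G=G_0(x,u,\hat\zeta,\theta^+)+\tfrac12\sum_i\pm\xi_i^2,\qquad \dim\xi=\operatorname{rank}G_{UU}.
$$

By (R2), $\partial_u^2G_0=0$ on $\mathcal C$, so the fields $\partial_u$ are tangent to $\mathcal C$. Consequently,

$$
\mathcal C=\{\xi=0,\ \hat s=0\},\qquad \hat s:=\partial_uG_0|_{u=0}.
$$

Because $\partial_u^2G_0=0$ on $\mathcal C$, the two surjectivity properties of $G_U$ imply that $\partial_{\hat\zeta}\hat s$ and $\partial_{\beta^{(j+1)}}\hat s$ are onto.

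We can write $\partial_uG_0=A\hat s$, where the matrix $A$ is analytic and is the identity at the given point. Integration along rays in $u$ gives $G_0=\hat F+\hat w\cdot\hat s$, where $\hat F=G_0|_{u=0}$ and $\partial_u\hat w$ is invertible. In the coordinates $(\hat w,\xi)$ we obtain

$$
G=\hat F(x,\hat\zeta,\theta^+)+\hat w\cdot\hat s(x,\hat\zeta,\theta^+)+\tfrac12\sum_i\pm\xi_i^2.\tag{4.7}
$$

Thus $(\hat s,\hat F)$ is a system of level $j+1$. By (4.6), its solutions correspond one-to-one to those of $(s,F)$, and analytic families correspond to analytic families. The dimension of the phase space has dropped by at least two. Hence at most $n$ reductions lead to a system with $r=0$.

**Step 3: the rank conditions fail only on a small set.** Suppose that the first $j$ reductions have been carried out on an open subset of $\tilde{\mathcal J}$. This subset is mapped analytically to the manifold $\mathcal Z$ of level $j$. Where (R1) holds, it is also mapped to $\mathcal C$. We claim that both maps are open.

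Let $\mathcal W$ be the set of $(x,\zeta,w,\theta^+)$ at which $s$ and its derivative along the dynamics vanish. Split $\beta=(\beta_1,\beta_2)$ so that $\partial s/\partial\beta_1^{(j)}$ is invertible. Then the two equations of $\mathcal W$ determine $\beta_1^{(j)}$ and $\beta_1^{(j+1)}$.

Fix a solution, and prescribe a point of $\mathcal W$ close to a point of this solution. Add small polynomials to $w$ and $\beta_2$ so as to match the prescribed values. After solving $s=0$ for $\beta_1^{(j)}$, we have an ordinary differential equation for $(\zeta,\beta_1,\dots,\beta_1^{(j-1)})$, which we solve with the prescribed initial values. The result is a solution through the prescribed point, and it depends analytically on that point. Its lift to level $0$ gives a point of $\tilde{\mathcal J}$ close to the original one.

Moreover, nearby points of $\mathcal Z$ lift to nearby points of $\mathcal W$, by solving for $\beta_1^{(j+1)}$. So do nearby points of $\mathcal C$, by solving for the multiplier of $\chi$. This proves the claim.

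An analytic matrix has locally constant rank outside an analytic set with empty interior. The preimage of this set under an open analytic map is small. We discard the preimages that arise from (R1) and (R2), cover the rest by countably many neighbourhoods where Step 2 applies, and continue.

In the end we have a small set in $\tilde{\mathcal J}$ and, from the degenerate cases, a small set of jets $(x,\beta,\dots,\beta^{(n)})$. Choose $\beta_0$ so that the slices of both sets at $\beta=\beta_0$ are small. These slices are $E_1$ and $E_2$.

**Step 4: the normal form.** Take a point and a forcing $e$ as in the statement. Let $\beta$ be the primitive of $e$ that equals $\beta_0$ at the given time, and substitute $\theta=\theta(x)$ at all levels. We prove (4.4) by backward induction on the level.

If $r=0$, we use the flow of $F$ as the change of coordinates. The Hamiltonian becomes zero and there are no blocks.

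Suppose now that $(\hat s,\hat F)$ has the normal form $(\hat Q,\hat L)$, and apply the corresponding change to $\hat\zeta$. Then $\hat F$ becomes $\hat Q+b_0\cdot\hat L\hat\eta$, and $\hat s=T\hat L\hat\eta$, where $b_0$ and $T$ are analytic and $T$ is invertible. With $\omega=T^\top\hat w+b_0$, formula (4.7) reads

$$
G=\hat Q(\hat\eta)+\omega\cdot\hat L\hat\eta+\tfrac12\sum_i\pm\xi_i^2.\tag{4.8}
$$

It remains to extend the change $U\mapsto\tilde U(x,U,\hat\zeta):=(\omega,\xi)$ canonically. Write $\hat\zeta=(\hat y,\hat p)$ and use the generating function

$$
\tilde P\cdot\tilde U(x,U,\hat y,\tilde p)+\hat y\cdot\tilde p .
$$

The resulting transformation maps $\{P=0\}$ to $\{\tilde P=0\}$. On this set it preserves $\hat\zeta$ and the Hamiltonian, and it sends $U$ to $\tilde U$. The constraint is now $\chi=0$, $\tilde P=0$, and the Hamiltonian on it is (4.8). This is a direct sum of blocks: $\chi$ gives blocks of order $1$, $\xi$ gives blocks of order $2$, and the order of each previous block rises by two. □

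We enlarge $E_1$ once more. The set

$$
\mathcal D=\{(x,t,w):X_{h_Z}+w\cdot X_s\in\mathcal V(x,z)\}\tag{4.9}
$$

is locally subanalytic, so its boundary is small. We add to $E_1$ all jets that lie over this boundary.

## 5. Derivatives along sets of times

Proposition 4.3 refers to jets, whereas a solution of (3.1) is only Lipschitz and may visit $Z$ on a Cantor set. In this section, we construct the required jets. We differentiate at accumulation points, as in [4, 5], and we eliminate the multipliers by a version of the inversion algorithm of [12].

To *refine* an uncountable set of times means to replace it by an uncountable subset all of whose points are condensation points of that subset. Given a countable partition, we can always refine so as to remain in one part. A derivative *along* a set is a limit of difference quotients within that set.

**Proposition 5.1.** *Let $N\ge3n$. For almost every $e\in\mathcal P_N$ the following holds. Let $z$ solve (3.1), and let $(x,z(x))\in Z$, in a fixed chart, on an uncountable set $S$. Then $S$ can be refined so that, for all $x\in S$:*

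*(a) $z$ has the derivative $e+X_{h_Z}+w(x)\cdot X_s$ along $S$;*

*(b) $(x,t(x),w(x))$ is an interior point of $\mathcal D$;*

*(c) $(x,z(x))$ is reducible for $e$.*

*Proof.* The map $\mathcal V$ is upper semicontinuous, with compact convex values. Hence every limit of difference quotients of $z$ at $x\in S$ lies in $e(x)+\mathcal V(x,z(x))$. By (3.2), it equals $e+X_{h_Z}+w\cdot X_s$ for some $w$ with $(x,t,w)\in\mathcal D$. At this stage, $w$ may depend on the sequence.

**Step 1: elimination of $w$.** Let $\beta\in\mathcal P_{N+1}$ be a primitive of $e$, and let $\zeta=z-\beta$. For an analytic function $\psi(x,\zeta,\beta,\dots,\beta^{(j)})$, we set

$$
D\psi=\psi_x+\{\psi,h_Z\}+\sum_i\partial_{\beta^{(i)}}\psi\cdot\beta^{(i+1)},\qquad Y\psi=(\{\psi,s_1\},\dots,\{\psi,s_r\}).
$$

Suppose that $\psi$ vanishes on $S$. Then, for every $w$ that arises from a sequence in $S$,

$$
D\psi+Y\psi\cdot w=0.\tag{5.1}
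$$

At stage $j$, we maintain $r$ analytic functions that vanish on $S$, divided into two groups:

- *Pivots* $\pi_l$ involve only derivatives of $\beta$ of order less than $j$. Their rows $Y\pi_l$ are independent on $S$.
- *Current functions* involve derivatives of order at most $j$. Their gradients in $\beta^{(j)}$ are independent on $S$.

At stage $0$ there are no pivots, and the current functions are the $s_i$.

To pass to the next stage, we promote to pivots a maximal family of current functions for which all pivot rows remain independent. After refinement, this family is the same at all points of $S$. Each remaining current function $\psi$ satisfies $Y\psi=\sum_lb_lY\pi_l$ on $S$, with analytic coefficients $b_l$ given by the least squares formula. We replace $\psi$ by

$$
\psi^+=D\psi-\sum_lb_lD\pi_l,
$$

which vanishes on $S$ by (5.1). The gradient of $\psi^+$ in $\beta^{(j+1)}$ is the gradient of $\psi$ in $\beta^{(j)}$, minus a combination of the gradients of the functions just promoted. Hence the new gradients are independent.

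Suppose that a current function remains at stage $2n+1$. Then the points of $S$ satisfy one equation for each $j=0,\dots,2n+1$, which has order $j$ and a nonzero gradient in $\beta^{(j)}$. These $2n+2$ equations are independent in the variables $(x,\z eta,\beta)\in\mathbb R^{1+2n}\times\mathcal P_{N+1}$. They define a manifold of dimension $\dim\mathcal P_{N+1}-1$, whose projection to $\mathcal P_{N+1}$ is null.

Only finitely many such systems can occur, and their list does not depend on $\beta$. By Fubini's theorem, almost every $e$ has a primitive outside these null sets. For this primitive the procedure ends with $r$ pivots.

Then (5.1) expresses $w$ as an analytic function of $(x,z)$ on $S$. This proves (a). It also shows that $g=(t,w)$ has derivatives of all orders along $S$.

**Step 2: avoidance of $E_1$.** Suppose that $(x,g,\dots,g^{(n)})\in E_1$ for uncountably many $x\in S$. By (2.2), after refinement, one component of some $g^{(j)}$, $j\le n$, is a fixed analytic function of the preceding variables. Differentiating along $S$, we find the same for one component of each of $g^{(j)},\dots,g^{(N+1)}$. Therefore $(x,g,\dots,g^{(N+1)})$ lies in one of countably many fixed manifolds of dimension at most

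$$
1+2n(N+2)-(N+2-n)=2n(N+1)+3n-1-N<\dim\mathcal P_N.
$$

By (4.5), differentiated along $S$, this jet determines $e(x),\dots,e^{(N)}(x)$ analytically, and thus it determines the polynomial $e$. Hence $e$ belongs to a fixed null set.

**Step 3: avoidance of $E_2$.** Suppose that the forcing jet of $e$ lies in $E_2$ at uncountably many times. By analyticity, it lies on one of the graphs (2.2), with $i>1$, during a whole interval. In particular, this happens at a rational time. For each graph and each rational time, such polynomials $e$ form a null set.

Outside all these null sets, we can refine $S$ so as to avoid both $E_1$ and $E_2$. Now (b) follows from the definition of $E_1$, and (c) follows from Proposition 4.3. □

## 6. The regularity property

We come to the step that uses optimality beyond the PMP.

**Proposition 6.1.** *Let $(y,\nu)$ be locally optimal. Let $S\subset(a,b)$ be a set without isolated points on which $(x,z(x))\in Z$ and statements (a)–(c) of Proposition 5.1 hold, and let $x_0\in S$. Then all blocks in the normal form at $(x_0,z(x_0))$ are convex. Moreover, if $x_1<x_2$ are points of $S$ sufficiently close to $x_0$, then $\eta=0$ and $\gamma$ is constant on $[x_1,x_2]$.*

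*Proof.* We use the coordinates (4.4). The index $i$ labels the blocks, $k_i$ is the order of block $i$, and $\sigma=L\eta$. Constants do not depend on $x_1$ and $x_2$.

**Step 1: the equations near $Z$.** Write the transformed Hamilton–Pontryagin function as

$$
H^e(\cdot,v)+R=Q(\eta)+\Pi_v(x,\gamma,\eta),\qquad \Pi=\max_{v\in K}\Pi_v.
$$

The function $\Pi$ is Lipschitz and vanishes on $Z=\{\sigma=0\}$.

By (a), the derivative of $\eta$ along $S$ has the form (4.1). We differentiate $\sigma=0$ repeatedly along $S$ and use (4.2). It follows that, on $S$ near $x_0$, we have $\eta=0$, and the multiplier in (4.1) is zero.

Thus (b) provides a number $\kappa>0$ with the following property.

(I) At every point of $Z$ near $(x_0,z(x_0))$, and for every $|w|\le2\kappa$, the field $w\cdot X_L$ is a convex combination of fields $X_{\Pi_v}$, with $v$ a maximiser at that point.

For a nearby point $q$, let $\hat q$ be its projection onto $Z$ along a fixed complement of $\ker L$. Then $|q-\hat q|\le C|\sigma|$. Taylor's formula at $\hat q$ and (I) give $\Pi(q)\ge2\kappa|\sigma|-C|\sigma|^2$. In a smaller neighbourhood, we obtain

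$$
\Pi\ge\kappa|\sigma|.\tag{6.1}
$$

The functions $\Pi_v$ and $H(\cdot,v)-h_Z$ differ by an analytic function that vanishes on $Z$. Hence (3.3) shows that, for $v\in M(q)$,

$$
d\Pi_v(q)=w_v\cdot L\,d\eta+O(|\sigma|),\tag{6.2}
$$

where $w_v$ is bounded and the differential includes the variable $x$. Since $\Pi_v(\hat q)\le0$, Taylor's formula at $q$ gives

$$
w_v\cdot\sigma\ge\Pi(q)-C|\sigma|^2\ge0.
$$

We average with respect to $\nu_x$. Along the optimal trajectory we obtain, with a bounded measurable $w$,

$$
\eta'=X_Q+w\cdot X_L+O(|\sigma|),\qquad\gamma'=O(|\sigma|),\qquad w\cdot\sigma\ge0.\tag{6.3}
$$

The energy $\mathcal E=Q+\Pi$ is Lipschitz along the trajectory. At almost every time, its derivative equals that of $Q+\Pi_v$ for each maximiser $v$, because this function touches $\mathcal E$ from below. When we average with respect to $\nu_x$, the Poisson bracket terms cancel. By (6.2),

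$$
\mathcal E'=\int_K\partial_x\Pi_v\,d\nu_x(v)=O(|\sigma|).\tag{6.4}
$$

**Step 2: the Pohozaev identity.** All the following integrals are over $[x_1,x_2]$. We define

$$
\epsilon=x_2-x_1,\qquad\Lambda=\int|\sigma|\,dx,\qquad I_i=\int w_i\cdot\sigma_i\,dx.
$$

Since $\eta$ vanishes at both ends, we have $|\eta|\le C\epsilon$. Also $\mathcal E(x_1)=0$, so (6.4) gives $\int\mathcal E\,dx=O(\epsilon\Lambda)$.

The error in (6.3) changes the derivative of a quadratic form in $\eta$ by $O(\epsilon|\sigma|)$. Hence Lemma 4.1(a) yields $2\int Q_i\,dx=(k_i-1)I_i+O(\epsilon\Lambda)$. Summing over the blocks and using (6.1) and (6.3), we arrive at

$$
2\kappa\Lambda+\sum_i(k_i-1)I_i\le C\epsilon\Lambda,\qquad\sum_iI_i\ge0.\tag{6.5}
$$

In the same way, Lemma 4.1(b) gives

$$
I_i\le C\epsilon\Lambda\quad\text{for every convex block.}\tag{6.6}
$$

Finally, variation of constants in (6.3), together with (4.2), gives $|\sigma_i|\le C(\epsilon^{k_i}+\Lambda)$. Therefore

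$$
|I_i|\le C(\epsilon^{k_i+1}+\epsilon\Lambda)\quad\text{for every block.}\tag{6.7}
$$

**Step 3: a nonconvex block forces a large excursion.** We claim that, if there is a nonconvex block of order $k$, then for small $\epsilon$

$$
\epsilon^{k+1}\le C\Lambda.\tag{6.8}
$$

Let $\bar z$ be the curve $\gamma=\gamma(x_1)$, $\eta=0$. Let $A_0$ be the increment along $\bar z$ of the function $\Phi$ in (4.3). The running cost of the optimal pair on $[x_1,x_2]$ is $\int(p\cdot y'-h^e)\,dx$. By (6.3) and Euler's identity for $Q$, the form $\alpha$ takes the value $Q+O(|\sigma|)$ on the velocity of the trajectory. Also $\Pi=O(|\sigma|)$. Hence (4.3) gives

$$
\int(p\cdot y'-h^e)\,dx=A_0+O(\Lambda),\qquad z(x_2)=\bar z(x_2)+O(\Lambda).\tag{6.9}
$$

Next, take $\psi$ from Lemma 4.1(c), scaled so that $|B^{-1}\psi^{(k)}|\le\kappa$. In the nonconvex block, we prescribe

$$
\sigma^*(x)=\epsilon^k\psi\big((x-x_1)/\epsilon\big),\qquad w^*=B^{-1}(\sigma^*)^{(k)}.
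$$

We set the other blocks to zero and keep $\gamma=\gamma(x_1)$. This defines a curve $z^*=(y^*,p^*)$ with the same endpoints as $\bar z$. It solves Hamilton's equations for the function $F^*$ defined by $F^*+R=Q+w^*(x)\cdot L\eta$. By (4.3),

$$
\int\big(p^*\cdot(y^*)'-F^*\big)\,dx=A_0-\frac12\int w^*\cdot\sigma^*\,dx=A_0-\kappa_0\epsilon^{k+1},\tag{6.10}
$$

with a constant $\kappa_0>0$.

We now turn $z^*$ into an admissible competitor. Let $\hat z(x)$ be its projection onto $Z$, so that $|\hat z-z^*|=O(\epsilon^k)$. By (I) and measurable selection, there is a relaxed control $\mu_x$, supported in $M(x,\hat z(x))$, such that

$$
\mathcal H(x,\cdot):=\int_KH^e(x,\cdot,v)\,d\mu_x(v)
$$

has the same value and the same gradient as $F^*(x,\cdot)$ at $\hat z(x)$. Consequently, at $z^*(x)$,

$$
\mathcal H-F^*=O(\epsilon^{2k}),\qquad\nabla_z(\mathcal H-F^*)=O(\epsilon^k).
$$

Let $\tilde y$ be the state driven by $\mu$ from $y(x_1)$. Grönwall's inequality gives $\delta:=\tilde y-y^*=O(\epsilon^{k+1})$. We expand in $\delta$ and use $(p^*)'=-\mathcal H_y(x,z^*)+O(\epsilon^k)$. By (6.10), the running cost of the competitor is

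$$
\int\big(p^*\cdot\tilde y'-\mathcal H(x,\tilde y,p^*)\big)\,dx=A_0-\kappa_0\epsilon^{k+1}+p^*(x_2)\cdot\delta(x_2)+O(\epsilon^{2k+1}).\tag{6.11}
$$

Outside $[x_1,x_2]$ we keep the control $\nu$. By the adjoint equation and the differentiability of $\varphi$ at $y(b)$, a displacement $\Delta$ of the state at $x_2$ changes the remaining cost by $-p(x_2)\cdot\Delta+o(|\Delta|)$, uniformly in $x_2$. In our case, (6.9) gives

$$
\Delta=\delta(x_2)+O(\Lambda),\qquad p(x_2)=p^*(x_2)+O(\Lambda).
$$

Comparing (6.9) with (6.11) and using local optimality, we obtain

$$
0\le-\kappa_0\epsilon^{k+1}+o(\epsilon^{k+1})+C\Lambda.
$$

This proves (6.8).

**Step 4: conclusion.** Suppose that some block is not convex, and let $k$ be the least order of such a block. For $k_i>k$, estimates (6.7) and (6.8) give $|I_i|\le C\epsilon\Lambda$. For $k_i<k$, the block is convex and (6.6) applies. Hence

$$
\sum_i(k_i-1)I_i=(k-1)\sum_iI_i+\sum_i(k_i-k)I_i\ge-C\epsilon\Lambda.
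$$

For small $\epsilon$, (6.5) now forces $\Lambda=0$, which contradicts (6.8). Since $x_0$ is not isolated in $S$, arbitrarily small values of $\epsilon$ are available. Therefore all blocks are convex.

In this case, (6.6) and $\sum_iI_i\ge0$ imply $|I_i|\le C\epsilon\Lambda$ for all $i$. Again (6.5) gives $\Lambda=0$. Thus $\sigma=0$ on $[x_1,x_2]$ and the errors in (6.3) vanish. It follows that $\eta=0$ and $\gamma'=0$. □

*Proof of Theorem 3.1.* We exclude the null sets of Proposition 5.1 for all of the countably many charts.

Let $O\subset(a,b)$ be the set of times near which $z$ is analytic and statement 3 holds. This set is open. Suppose that $\Sigma_0=[a,b]\setminus O$ is uncountable. Then the trajectory lies in one stratum $Z$, in one chart, on an uncountable set $S\subset\Sigma_0\cap(a,b)$.

We refine $S$ by Proposition 5.1 and choose three points $x_1<x_*<x_2$ of $S$ close to some $x_0\in S$. By Proposition 6.1, the trajectory is analytic on $(x_1,x_2)$ and remains in $Z$. Property (I) shows that $\dim\mathcal V=r$ on $Z$ nearby. Blocks of order $1$ are not convex, so they are absent. Hence the components of $L\eta$ are momenta, and they commute. The same is then true on $Z$ for the defining functions $s_i$. Thus $x_*\in O$, which is a contradiction. This proves statements 1 and 3 with the closed countable set $\Sigma_0$.

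For statement 2, take a compact interval in $O$. At each of its times, Carathéodory's theorem provides points $v_i\in M(x,z(x))$ and weights $\lambda_i\ge0$ such that

$$
\sum_{i=0}^n\lambda_i=1,\qquad y'(x)=d(x)+\sum_{i=0}^n\lambda_if(x,y(x),v_i).
$$

These conditions define a bounded subanalytic set. Hence they have a selection that is analytic outside finitely many times. The new control has the same cost as $\nu$, because $\ell=p\cdot f-h$ on $M(x,z(x))$.

Finally, we cover $O$ by a locally finite family of compact intervals with disjoint interiors. We add their endpoints and their exceptional times to $\Sigma_0$. The resulting set $\Sigma$ is closed and countable. □

## 7. Examples and an existence result

In this section, we discuss four problems. The first three show that the statement of Theorem 3.1 cannot be improved in the obvious directions.

**Problem 7.1** (infinitely many arcs). Consider Fuller's problem, with $f=(y_2,v)$, $K=[-1,1]$ and $\ell=y_1^2/2$.

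For any sufficiently small $e$, take $\varphi(y)=-c_2(b)y_1$, and set $Y=y_1+c_1-c_2'$. Up to a constant, the cost is $\frac12\int Y^2dx$. The dynamics is $Y''=u+e_0(x)$, where $u$ is the mean control and $e_0$ is a polynomial with $|e_0|\le1/2$. The classical argument [21] then applies, as follows.

Let $\rho=|Y|^{1/2}+|Y'|$. The origin can be reached in time $C\rho$ at cost $C\rho^5$, and it can be held at no cost. By scaling, every trajectory pays at least $\rho^5/C$ during the next $\rho$ units of time. Thus the optimal remaining cost decays geometrically over intervals of summable length. If $\rho(a)>0$ is small, then $Y$ vanishes identically from a first time $x_*<b$ onwards.

The switching function $\sigma$ also vanishes after $x_*$, and it satisfies $\sigma''=-Y$ and $\sigma^{(4)}=-(u+e_0)$. If $Y$ were analytic on an interval $(x_*-\epsilon,x_*)$, then $u$ would be constant there, and equal to the sign of $\sigma$ wherever $\sigma\neq0$. Four integrations from $x_*$ give the opposite sign. Hence $\Sigma$ is infinite.

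**Problem 7.2** (smooth data). Consider $f=\psi(x)v$, $K=\{-1,1\}$, $\ell=y$ and $\varphi=0$. Here $\psi\in C^\infty$ has simple zeros that accumulate at every point of a Cantor set of positive measure.

For all small $e$, we have $p<0$ on $[a,b)$, and so $y'=d-|\psi|$. The state is not $C^2$ near any point of the Cantor set. Thus analyticity in Assumption 2.1 cannot be replaced by smoothness.

**Problem 7.3** ($n+1$ atoms). Consider $f=v$, $\ell=|y|^2/2$ and $\varphi=0$, where $K$ is the set of vertices of a simplex that contains $0$ in its interior.

For small $e$ and $y_a=-c(a)$, the optimal state is $y=-c$. The mean control $-c'-d$ is interior to the simplex. Hence all $n+1$ vertices carry mass.

In this problem, the vector fields commute. The last problem is a vector version of Young's double-well example in which they do not.

**Problem 7.4.** Consider

$$
f=f_0(x,y)+\sum_{i=1}^mv_if_i(x,y),\qquad\ell=\ell_1(x,y)+(|v|^2-1)^2,\qquad K=\{|v|\le2\},
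$$

with analytic data. Assume that $f_1,\dots,f_m$ are everywhere linearly independent, and that at some point one of their Lie brackets lies outside their span.

**Corollary 7.5.** *In Problem 7.4, let $N\ge3n$ and let $\varphi$ be differentiable. For almost every $e\in\mathcal P_N$, every locally optimal relaxed control is a Dirac measure at almost every time. In particular, for such $e$, an optimal ordinary control exists whenever the relaxed minimum is attained.*

*Proof.* The maximiser of $H$ is unique outside the manifold $Z_0=\{p\cdot f_1=\dots=p\cdot f_m=0\}$. On $Z_0$, the maximisers form the unit sphere and $\dim\mathcal V=m$.

Suppose that the trajectory meets $Z_0$ at a time outside $\Sigma$. The manifold $Z$ in statement 3 then has codimension $m$ and is contained in $Z_0$, so it is open in $Z_0$. The vanishing of the brackets means that $p\cdot[f_i,f_j]=0$ on an open subset of $Z_0$. Hence all $[f_i,f_j]$ lie in the span of $f_1,\dots,f_m$ on an open set of $(x,y)$. By analyticity this holds everywhere, contrary to the assumption. □

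## 8. Conclusion

This work concerned the time regularity of optimal relaxed controls for analytic free-endpoint problems with a compact subanalytic control set. For almost every polynomial perturbation of the state and adjoint equations, with degree bound at least $3n$, all locally optimal trajectories were shown to be analytic outside a closed countable set. They are generated by at most $n+1$ Dirac masses that move analytically outside such a set. No nondegeneracy of the model is required.

The theorem makes no statement about a prescribed perturbation such as $e=0$, about general endpoint constraints, or about the convergence of a numerical scheme. Under its assumptions, it identifies a class of piecewise analytic, finitely supported Young measures that contains a minimiser whenever one exists.

## References

[1] A.A. Agrachev, Some open problems. In *Geometric Control Theory and Sub-Riemannian Geometry*. Springer (2014) 1–13.

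[2] M. Annunziato and A. Borzì, A sequential quadratic Hamiltonian scheme to compute optimal relaxed controls. *ESAIM: COCV* **27** (2021) 49.

[3] P. Bianchi, W. Hachem and S. Schechtman, Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Math. Oper. Res.* **49** (2024) 1761–1790.

[4] F. Boarotto, Y. Chitour and M. Sigalotti, Fuller singularities for generic control-affine systems with an even number of controls. *SIAM J. Control Optim.* **58** (2020) 1207–1228.

[5] F. Boarotto and M. Sigalotti, Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **36** (2019) 327–346.

[6] Y. Chitour, F. Jean and E. Trélat, Singular trajectories of control-affine systems. *SIAM J. Control Optim.* **47** (2008) 1078–1095.

[7] L. van den Dries and C. Miller, Geometric categories and o-minimal structures. *Duke Math. J.* **84** (1996) 497–540.

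[8] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26** (2016) 513–534.

[9] A.T. Fuller, Study of an optimum non-linear control system. *J. Electronics Control* **15** (1963) 63–71.

[10] B.S. Goh, Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control* **4** (1966) 716–731.

[11] M.J. Gotay, J.M. Nester and G. Hinds, Presymplectic manifolds and the Dirac–Bergmann theory of constraints. *J. Math. Phys.* **19** (1978) 2388–2399.

[12] R.M. Hirschorn, Invertibility of multivariable nonlinear control systems. *IEEE Trans. Autom. Control* **24** (1979) 855–865.

[13] L. Hörmander, The Analysis of Linear Partial Differential Operators III. Springer, Berlin (1985).

[14] I.A.K. Kupka, The ubiquity of Fuller's phenomenon. In *Nonlinear Controllability and Optimal Control*. Dekker, New York (1990) 313–350.

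[15] L.V. Lokutsievskiy, The Hamiltonian property of the flow of singular trajectories. *Sb. Math.* **205** (2014) 432–458.

[16] S.I. Pohozaev, Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. *Soviet Math. Dokl.* **6** (1965) 1408–1411.

[17] H.J. Sussmann, A weak regularity theorem for real analytic optimal control problems. *Rev. Mat. Iberoamericana* **2** (1986) 307–317.

[18] J.-L. Verdier, Stratifications de Whitney et théorème de Bertini–Sard. *Invent. Math.* **36** (1976) 295–312.

[19] J. Warga, Optimal Control of Differential and Functional Equations. Academic Press, New York (1972).

[20] L.C. Young, Lectures on the Calculus of Variations and Optimal Control Theory. W.B. Saunders, Philadelphia (1969).

[21] M.I. Zelikin and V.F. Borisov, Theory of Chattering Control. Birkhäuser, Boston (1994).
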